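\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\title{Checkerboard bounds for Chatterjee's xi without total positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n\times n$-checkerboard approximation $C_{n,n}$ of a copula $C$ is known to satisfy $\xi(C_{n,n})\le\xi(C)$ when $C$ has a TP$_2$ density, where $\xi$ is Chatterjee's rank correlation.
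We ask for which $n$ this bound survives when nothing is assumed about $C$.
For every copula, every $\varepsilon>0$ and all large $N$, we show that it holds for some $n\in[N,N^{2+\varepsilon}]$, and the exponent $2$ is optimal.
On the other hand, there is a stochastically increasing copula for which it fails for all but $\OO(\log^9N)$ of the grid sizes $n\le N$.
The positive result follows from an exact law that is valid for all copulas: averaged with generalized von Mangoldt weights, the rescaled loss in $\xi$ caused by discretizing the response converges to Pearson's mean square contingency.
\end{abstract}

\section{Introduction}

Chatterjee's xi, see \cite{chatterjee,dss}, measures how closely one random variable is determined by another.
A convenient way to evaluate it for a copula $C$ is to pass to the $m\times n$-checkerboard approximation $C_{m,n}$, for which Rockel \cite[Proposition~3.3]{rockel} gave a closed formula.
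He also proved in \cite[Theorem~4.2]{rockel} that
\begin{equation}\label{eq:bound}
    \xi(C_{m,n})\le\xi(C)
\end{equation}
for all $m,n$ if $C$ has a TP$_2$ density, and found in \cite[Example~4.3]{rockel} a stochastically increasing copula that violates \eqref{eq:bound} for $m=n=2$.
Since this grid is very coarse, one may wonder whether \eqref{eq:bound} holds for every copula once the grid is fine enough or, at the other extreme, whether it can fail on all fine grids.
We show that neither is the case, and we quantify how often and for how long the bound can fail.

The convergence $\xi(C_{n,n})\to\xi(C)$ holds for all copulas as a consequence of \cite{li,mikusinski}.
Ansari and Wiesel \cite{ansariwiesel} obtained rates for checkerboard estimators of $\xi$ under a Lipschitz condition on the conditional distributions, and Siburg \cite{siburg} computed the discretization bias numerically for a Gaussian and a Student copula.
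For Csisz\'ar divergences from independence, the analogue of \eqref{eq:bound} always holds by Jensen's inequality, compare \cite{butucea}.
Apart from \cite{rockel}, we are not aware of results on the sign of the error for $\xi$.

Our results are phrased in terms of the \emph{deficit}
\[
    \delta_n(C)\coloneqq\xi(C)-\sup_{m\ge1}\xi(C_{m,n}),
\]
which is nonnegative exactly if \eqref{eq:bound} holds for all $m$.
The sequence $n^2\delta_n(C)$ need not converge.
In Section~\ref{sec:bound}, we prove that a certain arithmetic average of it nevertheless always tends to the mean square contingency $\chi^2(C)\in[0,\infty]$ (Theorem~\ref{thm:mean}).
We deduce in Theorem~\ref{thm:bound} that, for every $\gamma<\chi^2(C)$, every $\varepsilon>0$ and all large $N$,
\begin{equation}\label{eq:main}
    \xi(C_{m,n})\le\xi(C)-\frac{\gamma}{n^2}\qquad\text{for all } m\ge 1
\end{equation}
holds for at least a constant times $(\log N/\log\log N)^2$ integers $n\in[N,N^{2+\varepsilon}]$.
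No smoothness, absolute continuity or positive dependence is needed.

In Section~\ref{sec:sharp}, we show that this is close to the whole truth, even for stochastically increasing copulas and square grids (Theorem~\ref{thm:sharp}).
The bound \eqref{eq:bound} can fail throughout infinitely many intervals $[N,N^{2-\varepsilon}]$, and it can fail for all but $\OO(\log^9N)$ integers $n\le N$.
Thus the critical exponent for the gaps is exactly $2$, and the smallest possible number of valid grid sizes is polylogarithmic.
We do not determine the exact power of the logarithm, nor what happens for the intervals $[N,N^2]$.

\section{Preliminaries}

This section collects the notation for copulas, an estimate for Riemann sums, and the weights with which grid sizes will be averaged.
We write $x\lesssim y$ for $x=\OO(y)$, and $\|\cdot\|$ is the norm of $L^2(0,1)$.

\subsection{Copulas and checkerboard approximations}

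Let $C$ be a bivariate copula, let $(U,V)\sim C$, and let $h(u,v)=\mathbb P[V\le v\mid U=u]$ be a regular conditional distribution function, so that $h(\cdot,v)=\partial_1C(\cdot,v)$ almost everywhere.
The copula is \emph{stochastically increasing} (SI) if $h$ can be chosen non-increasing in $u$.
Put
\[
    a(v)\coloneqq h(\cdot,v)-v\in L^2(0,1),\qquad
    G_C(v)\coloneqq\|a(v)\|^2=\int_0^1h(u,v)^2\de u-v^2 .
\]
Then Chatterjee's xi is
\[
    \xi(C)=6\int_{[0,1]^2}h(u,v)^2\de u\de v-2=6\int_0^1G_C(v)\de v .
\]
Between $v$ and $v'>v$, both $\int_0^1h(u,v)^2\de u$ and $v^2$ increase by an amount in $[0,2(v'-v)]$.
Since $G_C(0)=G_C(1)=0$, we may regard $G_C$ as a periodic $2$-Lipschitz function on $\mathbb R$.
Here and below, \emph{periodic} means $1$-periodic.

The \emph{checkerboard approximation} $C_{m,n}$ spreads the $C$-mass $\Delta_{i,j}$ of each cell $[\frac{i-1}m,\frac im)\times[\frac{j-1}n,\frac jn)$ uniformly over that cell.
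Pearson's \emph{mean square contingency} is $\chi^2(C)=\int_{[0,1]^2}(c-1)^2$ if $C$ has a density $c$, and $\chi^2(C)=\infty$ otherwise.
It vanishes only for the independence copula $\Pi(u,v)=uv$.

\subsection{Riemann sums}

For a periodic Lipschitz function $G$ with Fourier coefficients $\widehat G(d)$, let
\begin{equation}\label{eq:En}
    E_n(G)\coloneqq\frac1n\sum_{j=0}^{n-1}G\Big(\frac jn\Big)-\int_0^1G(v)\de v=\sum_{j\ne0}\widehat G(jn).
\end{equation}
The series converges absolutely, and $E_n(G)$ depends only on the even part of $G$.
Moreover, $E_n(G)=\OO(n^{-2})$ if $G'$ has bounded variation, and $E_n(G)=o(n^{-2})$ if $G$ is smooth.
Inverting \eqref{eq:En} with the M\"obius function $\mu$ is a classical device, see \cite{wintner,loxton} and the survey \cite{ruchweber}, and we use it both for the bounds and for the counterexamples.

If $G$ is $2$-Lipschitz, we abbreviate
\begin{equation}\label{eq:en}
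    b_d\coloneqq d\big(\widehat G(d)+\widehat G(-d)\big)=-\frac1\pi\int_0^1G'(v)\sin(2\pi dv)\de v,
    \qquad
    e_n\coloneqq nE_n(G)=\sum_{j\ge1}\frac{b_{jn}}j .
\end{equation}
Bessel's inequality gives $\sum_{d\ge1}b_d^2\le1$.
The following is an elementary and weaker form of G\'al's bound for sums of dilated functions \cite{gal}.

\begin{lemma}[Mean-square bound]\label{lem:l2}
If $G$ is periodic and $2$-Lipschitz and $S$ is a set of $s\ge1$ positive integers, then $\big(\sum_{n\in S}e_n^2\big)^{1/2}\le2+\log s$.
\end{lemma}

\begin{proof}
By Minkowski's inequality, the terms $j\le s$ in \eqref{eq:en} contribute at most $\sum_{j\le s}1/j\le1+\log s$.
By Cauchy--Schwarz, the remaining terms contribute at most $s^{-1/2}$ to each $|e_n|$.
\end{proof}

\subsection{Generalized von Mangoldt weights}

The \emph{generalized von Mangoldt functions} $\Lambda_k(n)=\sum_{ld=n}\mu(l)(\log d)^k$, $k\ge1$, satisfy
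\begin{equation}\label{eq:Lambda}
    0\le\Lambda_k(n)\le(\log n)^k,
\end{equation}
see \cite[Section~1.4]{ik}.
Let $f_k(t)=t^ke^{-t}/k!$ for $t\ge0$ and $f_k(t)=0$ for $t<0$.
This gamma density increases on $[0,k]$, satisfies $f_k'=f_{k-1}-f_k$, and has exponentially small mass outside $[(1-\eta)k,(1+\eta)k]$ for each $\eta>0$.
For fixed $0<\alpha<1$ and $\beta>2$, put
\[
    w_k(n)\coloneqq\frac{\Lambda_k(n)}{k!},\qquad I_k\coloneqq\big(e^{\alpha k},e^{\beta k}\big]\cap\mathbb N .
\]

\begin{lemma}[Total weight]\label{lem:weights}
As $k\to\infty$, it holds that $\sum_{n\in I_k}w_k(n)/n^2\to6/\pi^2$.
\end{lemma}

\begin{proof}
The function $x\mapsto f_k(\log x)/x$ is unimodal and at most $2^{-k}$, so its sum over the integers of any interval differs from its integral by $\OO(2^{-k})$.
Hence $\sum_{n\ge1}w_k(n)/n^2=\frac6{\pi^2}\sum_{d\ge1}f_k(\log d)/d\to\frac6{\pi^2}$.
By \eqref{eq:Lambda}, the terms $n\notin I_k$ add up to at most $\sum_{n\notin I_k}f_k(\log n)/n\to0$.
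\end{proof}

\section{Checkerboard bounds for arbitrary copulas}\label{sec:bound}

We first express the deficit through a Riemann-sum error and compute its mean.
We then locate grid sizes on which the checkerboard bound holds.

\subsection{The mean deficit}

The next proposition makes the two smoothing steps in the proof of \cite[Theorem~4.2]{rockel} quantitative.
Let $P_m$ be the orthogonal projection of $L^2(0,1)$ that averages over the intervals $[\frac{i-1}m,\frac im)$, and let $\LL_n$ be linear interpolation in $v$ between the points $j/n$.
Define
\[
    \chi_n^2\coloneqq n\sum_{j=1}^n\Big\|a\Big(\frac jn\Big)-a\Big(\frac{j-1}n\Big)\Big\|^2,
    \qquad
    r_{m,n}\coloneqq6\int_0^1\|(I-P_m)\LL_na(v)\|^2\de v .
\]

\begin{proposition}[Decomposition of the error]\label{prop:decomposition}
For every copula $C$ and all $m,n\ge1$,
\begin{equation}\label{eq:decomposition}
    \xi(C)-\xi(C_{m,n})=\delta_n(C)+r_{m,n},\qquad
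    \delta_n(C)=\frac{\chi_n^2}{n^2}-6E_n(G_C).
\end{equation}
Furthermore, $\chi_n^2\le\chi^2(C)$ and $\chi_n^2\to\chi^2(C)$.
If $\chi^2(C)<\infty$, then $G_C(v)=o(|v|)$ as $v\to0$.
\end{proposition}

\begin{proof}
It holds that $\partial_1C_{m,n}(\cdot,v)-v=P_m\LL_na(v)$.
Pythagoras' theorem and the identity $\int_0^1\|(1-t)x+ty\|^2\de t=\frac12(\|x\|^2+\|y\|^2)-\frac16\|y-x\|^2$ give
\[
    \xi(C_{m,n})+r_{m,n}=6\int_0^1\|\LL_na(v)\|^2\de v=\xi(C)+6E_n(G_C)-\frac{\chi_n^2}{n^2}.
\]
As $r_{m,n}\ge0$ and $r_{m,n}\to0$ for $m\to\infty$, this proves \eqref{eq:decomposition}.

The copula $\LL_nC$ has the density $c_n(u,v)=n\big(h(u,\frac jn)-h(u,\frac{j-1}n)\big)$ for $v\in[\frac{j-1}n,\frac jn)$, so $\chi_n^2=\int(c_n-1)^2$.
If $C$ has a density $c\in L^2$, then $c_n$ arises from $c$ by averaging in $v$, whence $\chi_n^2\le\chi^2(C)$ and $c_n\to c$ in $L^2$.
Conversely, if $\liminf\chi_n^2<\infty$, then a subsequence of $(c_n)$ converges weakly in $L^2$, and the limit is a density of $C$ because $\LL_nC\to C$ uniformly.
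Hence $\chi_n^2\to\chi^2(C)$ in all cases.
Lastly, for $c\in L^2$, Cauchy--Schwarz gives $G_C(v)\le v\int_0^v\|c(\cdot,t)-1\|^2\de t=o(v)$ as $v\downarrow0$, and in the same way $G_C(1-v)=o(v)$.
\end{proof}

The term $\chi_n^2/n^2$ in \eqref{eq:decomposition} has the right sign, but the Lipschitz property only guarantees $E_n(G_C)=\OO(1/n)$.
The key observation is that the weights $w_k$ cancel the contributions to $E_n$ of all points except the origin.

\begin{proposition}[Mean error of Riemann sums]\label{prop:riemann}
Let $G$ be a periodic $2$-Lipschitz function with $G(0)=0$.
Then $\sum_{n\in I_k}w_k(n)E_n(G)$ is bounded in $k$.
If $G(v)=o(|v|)$ as $v\to0$, it tends to zero as $k\to\infty$.
\end{proposition}

We defer the proof to the appendix and turn to the consequences.

\begin{theorem}[Mean deficit]\label{thm:mean}
For every copula $C$ and all $0<\alpha<1$ and $\beta>2$,
\[
    \lim_{k\to\infty}\frac{\sum_{n\in I_k}\Lambda_k(n)\,\delta_n(C)}{\sum_{n\in I_k}\Lambda_k(n)\,n^{-2}}=\chi^2(C)\in[0,\infty].
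\]
\end{theorem}

\begin{proof}
Insert \eqref{eq:decomposition}.
The first term yields a convex combination of the values $\chi_n^2$ with $n>e^{\alpha k}$, which tends to $\chi^2(C)$.
By Lemma~\ref{lem:weights} and Propositions~\ref{prop:decomposition} and~\ref{prop:riemann}, the contribution of the second term is bounded, and it tends to zero if $\chi^2(C)<\infty$.
\end{proof}

The quotient in Theorem~\ref{thm:mean} is a weighted mean of $n^2\delta_n(C)$.
It cannot be replaced by an ordinary mean, even for very simple copulas.

\begin{example}[Equal weights give the wrong limit]
Let $C$ be the SI copula from \cite[Example~4.3]{rockel}, that is, the checkerboard copula with cell masses
\[
    \frac18\begin{pmatrix}1&2&0&1\\1&0&2&1\end{pmatrix}.
\]
Here $\chi^2(C)=\frac12$ and $G_C(v)=(\frac14-|v-\frac12|)_+^2$ on $[0,1]$, so that $\widehat{G_C}(d)=(-1)^d/(2\pi d)^2+\OO(|d|^{-3})$.
By \eqref{eq:En}, $n^2E_n(G_C)$ tends to $\frac1{12}$ along even $n$ and to $-\frac1{24}$ along odd $n$.
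Hence $n^2\delta_n(C)$ tends to $0$ and to $\frac34$, respectively, and its Ces\`aro limit is $\frac38$.
The weights in Theorem~\ref{thm:mean} instead give the odd integers asymptotic mass $\frac23$, which produces the value $\frac12$.
\end{example}

\subsection{Grid sizes on which the bound holds}

\begin{theorem}[Checkerboard bound for arbitrary copulas]\label{thm:bound}
Let $C\ne\Pi$ be a copula, let $0<\gamma<\chi^2(C)$ and let $\varepsilon>0$.
Then there is $\kappa>0$ such that, for all sufficiently large $N$, inequality \eqref{eq:main} holds for at least
\[
    \kappa\left(\frac{\log N}{\log\log N}\right)^2
\]
integers $n\in[N,N^{2+\varepsilon}]$.
\end{theorem}

For $C=\Pi$, the bound \eqref{eq:bound} is an equality on every grid.

\begin{proof}
Fix $0<\alpha<1$ and $\beta>2$ with $\beta/\alpha<2+\varepsilon$.
For $\gamma<\gamma'<\chi^2(C)$, put
\[
    x_n\coloneqq\frac{\gamma'-\gamma}{n^2}-6E_n(G_C).
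\]
By Lemma~\ref{lem:weights} and Proposition~\ref{prop:riemann}, we can choose $\gamma'$ such that
\begin{equation}\label{eq:positive}
    \liminf_{k\to\infty}\sum_{n\in I_k}w_k(n)x_n>0 .
\end{equation}
Indeed, every $\gamma'$ works if $\chi^2(C)<\infty$, and every sufficiently large $\gamma'$ works otherwise.
For large $n$ we have $\chi_n^2\ge\gamma'$ and hence $\delta_n(C)-\gamma/n^2\ge x_n$.
It therefore suffices to bound the cardinality $s$ of $S=\{n\in[N,N^{2+\varepsilon}]:x_n>0\}$ from below.

There are $\gtrsim\log N$ integers $k$ with $\frac1\alpha\log N\le k\le\frac{2+\varepsilon}\beta\log N$, and for these $I_k\subseteq[N,N^{2+\varepsilon}]$.
In particular, $s\ge1$ for large $N$.
By \eqref{eq:Lambda}, the weights are nonnegative and $\sum_kw_k(n)\le n$.
Summing over these $k$ and using \eqref{eq:positive} and Lemma~\ref{lem:l2}, we obtain
\[
    \log N\lesssim\sum_{n\in S}nx_n\le\frac{(\gamma'-\gamma)s}N+6\sqrt s\,(2+\log s).
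\]
If $s\le\log^2N$, the right-hand side is $\OO(\sqrt s\log\log N)$ and the claim follows.
If $s>\log^2N$, there is nothing to prove.
\end{proof}

Apart from independence, no copula therefore has checkerboard values that converge faster than quadratically.

\begin{corollary}[Saturation]
For every copula $C$,
\[
    \limsup_{n\to\infty}n^2\big(\xi(C)-\xi(C_{n,n})\big)\ge\chi^2(C).
\]
In particular, $\xi(C_{n,n})\ge\xi(C)-\OO(n^{-2})$ forces $C$ to have a square-integrable density, and $\xi(C_{n,n})\ge\xi(C)-o(n^{-2})$ forces $C=\Pi$.
\end{corollary}

Regularity of the density makes the exceptional grid sizes rare.
The case $\nu=1$ of the next proposition also shows that the threshold $\chi^2(C)$ for $\gamma$ in Theorem~\ref{thm:bound} cannot be raised.

\begin{proposition}[H\"older densities]
Let $C\ne\Pi$ have a density with $|c(u,v)-c(u,v')|\le L|v-v'|^\nu$ for all $u,v,v'$.
If $\frac12<\nu<1$, then $\delta_n(C)>0$ for all but $\OO(N^{2-2\nu})$ integers $n\le N$.
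If $\nu=1$, then $n^2\delta_n(C)\to\chi^2(C)$.
\end{proposition}

\begin{proof}
The derivative $G_C'(v)=2\langle a(v),c(\cdot,v)-1\rangle$ is $\nu$-H\"older on $[0,1]$ and vanishes at both endpoints, so its periodic extension is $\nu$-H\"older.
By Parseval's identity, $\sum_{d\ge N}b_d^2$ is then $\OO(N^{-2\nu})$, and it is $o(N^{-2})$ if $\nu=1$.
The same bounds hold for $\sum_{n\ge N}e_n^2$, because \eqref{eq:en} gives
\[
    \Big(\sum_{n\ge N}e_n^2\Big)^{1/2}\le\sum_{j\ge1}\frac1j\Big(\sum_{d\ge jN}b_d^2\Big)^{1/2}.
\]
For $\nu=1$, this shows $n^2E_n(G_C)\to0$.
For $\nu<1$, note that $\delta_n(C)\le0$ requires $e_n\ge\chi_n^2/(6n)$.
This can happen only $\OO(N^{2-2\nu})$ times in $[N,2N]$, and we sum over dyadic intervals.
\end{proof}

\section{Sharpness of the checkerboard bounds}\label{sec:sharp}

In this section, we show that the length of the interval in Theorem~\ref{thm:bound} has the optimal exponent and that the polylogarithmic count cannot be avoided.

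\begin{theorem}[Persistent failure of the checkerboard bound]\label{thm:sharp}~
\begin{enumerate}[label=(\roman*)]
    \item For every $0<\varepsilon<1$, there is an SI copula $C$ such that, for infinitely many $N$,
    \[
        \xi(C_{n,n})>\xi(C)\qquad\text{for all integers }n\in[N,N^{2-\varepsilon}].
    \]
    \item There is an SI copula $C$ such that
    \[
        \#\{n\le N:\xi(C_{n,n})\le\xi(C)\}=\OO(\log^9N).
    \]
\end{enumerate}
In both cases, $C$ can be chosen with a square-integrable density.
\end{theorem}

The proof rests on three lemmas, which are established in the appendix.
The first turns functions whose Riemann sums overshoot into copulas whose checkerboard values overshoot.
We write $\ell(v)=\log(e/v)$ for $0<v\le1$, and we call $R$ \emph{admissible} if it is even, periodic and Lipschitz, $R(0)=0$, and $|R'|\le L\ell^{-3}$ almost everywhere on $(0,\frac12)$ for some constant $L$.

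\begin{lemma}[From Riemann sums to copulas]\label{lem:transfer}
Let $R$ be admissible and let $\tau>0$.
Then there is an SI copula $C$ with $\chi^2(C)<\infty$ such that $\xi(C_{n,n})>\xi(C)$ for all sufficiently large $n$ with $n^2E_n(R)\ge\tau$.
\end{lemma}

The second lemma produces one long run of overshooting sums by placing narrow peaks at fractions with prime denominators.

\begin{lemma}[A long run]\label{lem:comb}
Let $0<\eta<\frac15$, and let $\Omega\subseteq(\frac14,\frac34)$ be a finite union of open intervals that is symmetric about $\frac12$ and has measure $|\Omega|\ge\frac14$.
For all sufficiently large $N$, there are smooth even periodic functions $B$ and $A$ with $B(0)=A(0)=0$ such that:
\begin{enumerate}[label=(\alph*)]
    \item $|B|\le1/N$ and $|B'|\le2$, and on $[0,1]$ the function $B$ is supported in a symmetric finite union of closed subintervals of $\Omega$ of total length at most $3N^{-2\eta}$;
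    \item $|A'(v)|\le N^{-\eta/4}|v|^{\eta/4}$ for all $v$;
    \item $n^2E_n(B-A)\ge\eta/30$ for all $n\in[N,N^{2-5\eta}]$.
\end{enumerate}
\end{lemma}

The third lemma moves all negative errors onto a sparse set.

\begin{lemma}[Sparse exceptions]\label{lem:random}
There is an admissible $R$ with $n^2E_n(R)=1$ for all but $\OO(\log^9N)$ integers $n\le N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Part (ii) follows from Lemmas~\ref{lem:transfer} and~\ref{lem:random}.

For (i), let $\eta=\varepsilon/5$ and $\Omega_1=(\frac14,\frac34)$.
For $i=1,2,\dots$, apply Lemma~\ref{lem:comb} to $\Omega_i$ and an integer $N_i$ to obtain $R_i=B_i-A_i$, and remove the closed intervals in (a) from $\Omega_i$ to obtain $\Omega_{i+1}$.
Starting from $N_0=1$, we choose $N_i>N_{i-1}$ so large that $3N_i^{-2\eta}\le2^{-i-2}$, $N_i^{-\eta/4}\le2^{-i}$,
\[
    \|R_i\|_\infty\le\frac{2^{-i}\eta}{200N_{i-1}^4},
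    \qquad\text{and}\qquad
    n^2\big|E_n(R_1+\dots+R_{i-1})\big|\le\frac\eta{100}\quad\text{for all }n\ge N_i .
\]
This is possible by (a), (b) and the smoothness of $R_1,\dots,R_{i-1}$, and it keeps $|\Omega_{i+1}|\ge\frac14$.

Let $R=\sum_iR_i$.
The $B_i$ have disjoint supports, so $R$ is Lipschitz, and $|R'(v)|\le v^{\eta/4}$ on $(0,\frac14)$.
Hence $R$ is admissible.
For $n\in[N_i,N_i^{2-\varepsilon}]$, the estimate $|E_n(\cdot)|\le2\|\cdot\|_\infty$ shows that the terms after $R_i$ change $n^2E_n$ by at most $\eta/100$.
Therefore $n^2E_n(R)\ge\frac\eta{30}-\frac{2\eta}{100}=\frac{\eta}{75}$ for these $n$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\section{Appendix}

The proof of Proposition~\ref{prop:riemann} needs two estimates for the sums
\[
    \BB(D,X)\coloneqq\sum_{d\le D}\ \sum_{l>X/d}\frac{\mu(l)}l\,e_{ld},\qquad D\ge1,\ X\ge0 .
\]
The first of them is useful only when $X$ exceeds $D^2$, and this is the origin of the exponent $2$.

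\begin{lemma}[Bilinear estimates]\label{lem:bilinear}
For a periodic $2$-Lipschitz function $G$, the series $\BB(D,X)$ converge absolutely, and with absolute implied constants
\begin{align}
    |\BB(D,X)|&\lesssim\frac{D\log(2D)\log(2X)}{\sqrt X}&&\text{for }X\ge1,\label{eq:B1}\\
    |\BB(D,X)|&\lesssim\log^3(2D)&&\text{for }X\ge0.\label{eq:B2}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $D$ is an integer.
Let $\sigma_D(n)$ be the sum of the divisors $d\le D$ of $n$.
Then
\[
    \sum_{n\le Y}\sigma_D(n)^2\le\sum_{d,d'\le D}\frac{dd'\,Y}{\operatorname{lcm}(d,d')}=Y\sum_{d,d'\le D}\gcd(d,d')\le YD^2(1+\log D).
\]
Applying Cauchy--Schwarz and Lemma~\ref{lem:l2} on each of the intervals $(2^iX,2^{i+1}X]$, $i\ge0$, we get
\begin{equation}\label{eq:absolute}
    \sum_{d\le D}\sum_{l>X/d}\frac{|e_{ld}|}l=\sum_{n>X}\frac{\sigma_D(n)}n|e_n|\lesssim\frac{D\log(2D)\log(2X)}{\sqrt X}.
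\end{equation}
This proves absolute convergence and \eqref{eq:B1}.

Next, the $L^1(0,1)$-norm of $\sum_{d\le D}\sin(2\pi qdv)$ does not depend on $q\in\mathbb N$ and is $\OO(\log(2D))$.
Hence $|\sum_{d\le D}b_{qd}|\lesssim\log(2D)$ by \eqref{eq:en}.
In $e_{ld}=\sum_jb_{jld}/j$, the terms $j>D^2$ contribute at most $1/D$ by Cauchy--Schwarz.
Consequently, uniformly in $l$,
\[
    \Big|\sum_{d\le D}e_{ld}\Big|\le\sum_{j\le D^2}\frac1j\Big|\sum_{d\le D}b_{jld}\Big|+1\lesssim\log^2(2D).
\]
Taking differences gives the same bound for the sum over $X/l<d\le D$.
The terms $l\le D^3$ of $\BB(D,X)$ thus contribute $\OO(\log^3(2D))$.
The terms $l>D^3$ contribute $\OO(1)$, by \eqref{eq:absolute} with $D^3$ in place of $X$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:riemann}]
Let $k\ge4$.
By the definitions of $w_k$, $f_k$ and $e_n$,
\begin{equation}\label{eq:expand}
    w_k(n)E_n(G)=\sum_{ld=n}f_k(\log d)\,\frac{\mu(l)}l\,e_{ld}.
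\end{equation}
The resulting double series over all $l,d$ converges absolutely.
Indeed, for fixed $k$ the absolute values of the terms in \eqref{eq:expand} add up to $\OO(n^{-3/4}|e_n|)$ by the divisor bound, and this is summable by Lemma~\ref{lem:l2}.

\medskip\noindent\textbf{Step 1: Small $n$.}
Let $X=e^{\alpha k}$.
By \eqref{eq:expand}, the sum over $n\le X$ has the form $\sum_{d\le X}f_k(\log d)y_d$, where $\sum_{d\le D}y_d=\BB(D,0)-\BB(D,X)$.
Since $f_k$ increases on $[0,k]$, partial summation and \eqref{eq:B2} give
\[
    \Big|\sum_{n\le X}w_k(n)E_n(G)\Big|\lesssim k^3f_k(\alpha k)\le k^3(\alpha e^{1-\alpha})^k\to0 .
\]

\medskip\noindent\textbf{Step 2: Large $n$.}
Now let $X=e^{\beta k}$ and choose $1<\beta'<\beta/2$.
Partial summation, with a boundary term that vanishes by \eqref{eq:B2}, yields
\[
    \sum_{n>X}w_k(n)E_n(G)=-\int_0^\infty f_k'(t)\,\BB(e^t,X)\de t .
\]
For $t\le\beta'k$ we use \eqref{eq:B1} and $\int|f_k'|\le2$, and for $t>\beta'k$ we use \eqref{eq:B2} and $|f_k'|\le f_k$.
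The integral is therefore bounded by a constant times
\[
    k^2e^{(\beta'-\beta/2)k}+\int_{\beta'k}^\infty t^3f_k(t)\de t ,
\]
which tends to zero because $t^3f_k(t)\le(k+3)^3f_{k+3}(t)$.

\medskip\noindent\textbf{Step 3: M\"obius inversion.}
It remains to treat the sum over all $n$.
By \eqref{eq:en},
\[
    \sum_{l\ge1}\frac{\mu(l)}le_{ld}=\sum_{q\ge1}\frac{b_{qd}}q\sum_{l\mid q}\mu(l)=b_d .
\]
The rearrangement is justified by Cauchy--Schwarz and the divisor bound.
Thus
\begin{equation}\label{eq:full}
    \sum_{n\ge1}w_k(n)E_n(G)=\sum_{d\ge1}f_k(\log d)\,b_d=\sum_{d\ne0}|d|\,f_k(\log|d|)\,\widehat G(d).
\end{equation}

\medskip\noindent\textbf{Step 4: Localization at the origin.}
Fix $\psi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\psi(t-i)=1$, and for $i\ge0$ put
\[
    \phi_{k,i}(y)=|y|\,f_k(i+\log|y|)\,\psi(\log|y|),\qquad
    z_{k,i}=\sum_{p=0}^3\int_{i-1}^{i+1}|f_k^{(p)}(t)|\de t .
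\]
The function $\phi_{k,i}$ is of class $C^3$ and supported in $\{e^{-1}\le|y|\le e\}$, so its Fourier transform on $\mathbb R$ satisfies $|\widehat\phi_{k,i}(y)|\lesssim z_{k,i}(1+|y|)^{-3}$.
By Fourier inversion, \eqref{eq:full} equals
\[
    \sum_{i\ge0}e^i\sum_{d\in\mathbb Z}\widehat G(d)\,\phi_{k,i}(de^{-i})=\sum_{i\ge0}\int_{\mathbb R}e^iG(e^{-i}y)\,\widehat\phi_{k,i}(y)\de y .
\]
Its absolute value is thus at most a constant times $\sum_iz_{k,i}\omega_i$, where
\[
    \omega_i=\int_{\mathbb R}\frac{e^i|G(e^{-i}y)|}{(1+|y|)^3}\de y .
\]
From $f_k'=f_{k-1}-f_k$ we get $\sum_iz_{k,i}\le30$, and $z_{k,i}\to0$ as $k\to\infty$ for each fixed $i$.
Since $|G(v)|\le2|v|$, the $\omega_i$ are bounded, which proves the first claim.
If $G(v)=o(|v|)$, then $\omega_i\to0$ by dominated convergence, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]~\\
\textbf{Step 1: A family of SI copulas.}
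Let $C_0(u,v)=uv/(u+v-uv)$ be the Clayton copula with parameter $1$.
Its conditional distribution function and its density are
\[
    h_0(u,v)=\frac{v^2}{(u+v-uv)^2},\qquad c_0(u,v)=\frac{2uv}{(u+v-uv)^3}.
\]
Direct integration and the inequality $u+v-uv\ge\max\{u,v\}$ give
\begin{equation}\label{eq:clayton}
    G_{C_0}(v)=\tfrac13v(1-v)^2,\qquad\|c_0(\cdot,v)\|^2\lesssim\frac1v,\qquad\|\partial_1h_0(\cdot,v)\|^2\lesssim\frac1v .
\end{equation}
Let $s$ be locally Lipschitz on $(0,1]$ with
\begin{equation}\label{eq:s}
    0\le s\le\frac12,\qquad-\frac12\le s'(v)\le\frac1{2v}\quad\text{almost everywhere},
\end{equation}
and set $C(u,v)=uv+s(v)\big(C_0(u,v)-uv\big)$.
This function is continuous on $[0,1]^2$ and has the boundary values of a copula.
Its mixed derivative
\[
    c=1-s+sc_0+s'\,(h_0-v)
\]
is nonnegative by \eqref{eq:s}, since $-v\le h_0-v\le1$.
So $C$ is a copula with density $c$.
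It is SI because $h=(1-s)v+sh_0$ is non-increasing in $u$, and $G_C=s^2G_{C_0}$.

\medskip\noindent\textbf{Step 2: Removing the smooth part of $R$.}
Let $\lambda>0$ be a constant to be fixed in Step 4, and put $w=\ell^{-3/2}$.
Since $|\ell^3R'|\le L$, there are $g_i\in C_c^\infty(0,\frac12)$ with $|g_i|\le L\ell^{-3}$ and $g_i\to R'$ almost everywhere on $(0,\frac12)$.
Let $\widetilde R_i$ be the smooth even periodic function with $\widetilde R_i(0)=0$ and derivative $g_i$ on $(0,\frac12)$.
Define
\[
    Q_i(v)=\frac{2\lambda(1+2v)}v\big(R(v)-\widetilde R_i(v)\big),\qquad0<v\le1 .
\]
Uniformly in $i$, we have $|Q_i|\lesssim\ell^{-3}$ and $|Q_i'|\lesssim\ell^{-3}/v$, with constants depending on $\lambda L$.
Moreover, $Q_i\to0$ locally uniformly on $(0,1]$ and $Q_i'\to0$ almost everywhere.
As $\ell^{-3}/w\to0$ at the origin and $\ell^{-9/2}/v$ is integrable, we can fix $i$ so large that $Q=Q_i$ satisfies
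\begin{equation}\label{eq:Q}
    |Q|\le\frac w2,\qquad\int_0^1\frac{vQ'(v)^2}{w(v)}\de v\le1 .
\end{equation}

\medskip\noindent\textbf{Step 3: Choice of $s$.}
Let $s=\theta\sqrt{w+Q}$.
Near the origin, $w'=\frac32\ell^{-5/2}/v$ dominates $|Q'|$, so that $s'\ge0$ there.
Furthermore, $s'$ is bounded away from the origin and $vs'(v)$ is bounded on $(0,1]$.
Hence \eqref{eq:s} holds for sufficiently small $\theta>0$.
With $\rho(v)=(1-v)^2(1+2v)$, the corresponding copula satisfies
\[
    G_C(v)=\frac{\theta^2}3\Big(v(1-v)^2w(v)+2\lambda\rho(v)\big(R(v)-\widetilde R_i(v)\big)\Big),\qquad0<v\le1 .
\]

\medskip\noindent\textbf{Step 4: Comparison of the error terms.}
All implied constants in this step are absolute.
The derivative of $v(1-v)^2w(v)$ has bounded variation, and $\rho(v)+\rho(1-v)=1$.
Since $E_n$ only depends on even parts,
\[
    6E_n(G_C)=2\theta^2\lambda E_n(R-\widetilde R_i)+\OO(\theta^2n^{-2}).
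\]
By \eqref{eq:clayton} and \eqref{eq:Q},
\[
    \chi_n^2\le\chi^2(C)\lesssim\int_0^1\Big(\frac{s^2}v+vs'^2\Big)\de v\lesssim\theta^2\int_0^1\Big(\frac wv+\frac{vw'^2}w+\frac{vQ'^2}w\Big)\de v\lesssim\theta^2 .
\]
By convexity, Poincar\'e's inequality on intervals of length $1/n$, \eqref{eq:clayton} and the monotonicity of $w$,
\[
    r_{n,n}\le\frac6n\sum_{j=1}^{n-1}\big\|(I-P_n)a(\tfrac jn)\big\|^2\lesssim\frac{\theta^2}{n^2}\sum_{j=1}^{n-1}\frac{w(j/n)}j\le\frac{2\theta^2}{n^2}\int_0^1\frac{w(v)}v\de v=\frac{4\theta^2}{n^2}.
\]
Now let $n^2E_n(R)\ge\tau$, with $n$ so large that $n^2|E_n(\widetilde R_i)|\le\tau/2$.
Then \eqref{eq:decomposition} gives
\[
    \xi(C_{n,n})-\xi(C)\ge\frac{\theta^2}{n^2}(\lambda\tau-K_0)
\]
with an absolute constant $K_0$.
Any $\lambda>K_0/\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comb}]
For a periodic Lipschitz function $F$ and $j\in\mathbb N$, let $\TT_jF(v)=\frac1j\sum_{t=0}^{j-1}F(\frac{v+t}j)$.
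This function is periodic, it is even if $F$ is, and
\[
    \widehat{\TT_jF}(n)=\widehat F(jn),\qquad\|\TT_jF\|_\infty\le\|F\|_\infty,\qquad\|(\TT_jF)'\|_\infty\le\tfrac1j\|F'\|_\infty .
\]
We use two standard facts from \cite{zygmund}.
The Fourier partial sum operator of degree $D$ has norm $\OO(\log(2D))$ on $L^\infty$, and a trigonometric polynomial $F$ of degree at most $D$ satisfies Bernstein's inequality $\|F'\|_\infty\le2\pi D\|F\|_\infty$.

\medskip\noindent\textbf{Step 1: The peaks.}
Let $H$ be the periodic function with $H(x)=\frac1N(1-N|x|)_+^2$ for $|x|\le\frac12$.
For $d\ge N$,
\[
    \widehat H(d)=\frac1{\pi^2d^2}\Big(1-\frac{\sin(2\pi d/N)}{2\pi d/N}\Big)\ge\frac1{2\pi^2d^2},
\]
so that $E_n(H)\ge1/(6n^2)$ for $n\ge N$.

In what follows, $r$ runs through the primes in $[N^{1-3\eta},N^{1-2\eta}]$.
Let $J_{p,r}$ be the closed interval with centre $p/r$ and radius $1/(rN)$, and let $\mathcal P_r=\{p\in\mathbb N:J_{p,r}\subseteq\Omega\}$.
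Define the even periodic function $B_r$ on $[0,1]$ by $B_r(v)=H(rv)/r$ on the intervals $J_{p,r}$ with $p\in\mathcal P_r$, and by $B_r(v)=0$ elsewhere.
Put $B=\sum_rB_r$.

Distinct centres $p/r$ and $p'/r'$ are at least $1/(rr')$ apart, and $r+r'<N$ for large $N$.
So all these intervals are disjoint.
Their total length is at most $2N^{-2\eta}$, and $|B'|\le2$ and $|B|\le N^{-2+3\eta}$.

\medskip\noindent\textbf{Step 2: The main term.}
We split $E_n(B)=2\sum_r\sum_{j\ge1}\widehat{B_r}(jn)$ according to whether $r$ divides $j$.
Since $\TT_rB_r=|\mathcal P_r|r^{-2}H$, the terms with $r\mid j$ add up to $\varrho_NE_n(H)$, where $\varrho_N=\sum_r|\mathcal P_r|/r^2$.
We have $|\mathcal P_r|/r\to|\Omega|$ uniformly in $r$, so Mertens' theorem on the sum of reciprocals of primes gives
\[
    \varrho_N\to|\Omega|\log\frac{1-2\eta}{1-3\eta}>\frac\eta4 .
\]
The derivative $B_r'$ has total variation $\OO(r)$, whence $|\widehat{B_r}(d)|\lesssim r/d^2$.
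The terms with $r\nmid j$ and $j>N^3$ thus contribute $\OO(N^{-1}n^{-2})$.
Altogether,
\begin{equation}\label{eq:split}
    E_n(B)=\varrho_NE_n(H)+2\sum_{j\le N^3}\widehat{Z_j}(n)+\OO\Big(\frac1{Nn^2}\Big),
    \qquad Z_j\coloneqq\TT_j\Big(\sum_{r\nmid j}B_r\Big).
\end{equation}

\medskip\noindent\textbf{Step 3: The remaining terms have small slope.}
Clearly $\|Z_j\|_\infty\le N^{-2+3\eta}$.
We claim that also
\begin{equation}\label{eq:Z}
    \|Z_j'\|_\infty\le\frac2{j^2}\big(1+2jN^{-\eta}\big).
\end{equation}
For almost every $v\in[0,1)$, the value $|Z_j'(v)|$ is at most $2/j^2$ times the number of triples $(r,p,t)$ with $r\nmid j$, $p\in\mathcal P_r$, $0\le t<j$ and $(v+t)/j\in J_{p,r}$.
For such a triple, the fraction $(jp-tr)/r$ lies within $j/(rN)\le jN^{-2+3\eta}$ of $v$.
It is in lowest terms, because the prime $r$ divides neither $j$ nor $p$.
It therefore determines $r$, then $p$ modulo $r$, and hence $p$ and $t$.
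Distinct fractions with denominators at most $N^{1-2\eta}$ are at least $N^{-2+4\eta}$ apart.
So there are at most $1+2jN^{-\eta}$ triples, which proves \eqref{eq:Z}.

Let $F$ be the Fourier partial sum of $\sum_{j\le N^3}Z_j$ of degree $D=\lfloor N^{2-5\eta}\rfloor$.
Using Bernstein's inequality for $j\le N^\eta$ and \eqref{eq:Z} for $j>N^\eta$, we get
\[
    \|F'\|_\infty\lesssim\log N\bigg(N^\eta DN^{-2+3\eta}+\sum_{N^\eta<j\le N^3}\Big(\frac1{j^2}+\frac{N^{-\eta}}j\Big)\bigg)\lesssim N^{-\eta}\log^2N .
\]

\medskip\noindent\textbf{Step 4: The correction.}
Let $A$ be the even trigonometric polynomial $\sum_{l\le D}\mu(l)\TT_lF$, shifted by a constant so that $A(0)=0$.
For $n\le D$,
\[
    E_n(A)=2\sum_{l,j\ge1}\mu(l)\widehat F(ljn)=2\widehat F(n)=2\sum_{j\le N^3}\widehat{Z_j}(n).
\]
For large $N$, \eqref{eq:split} now shows that $n^2E_n(B-A)\ge\eta/25$ for $N\le n\le D$.
Moreover, $\|A'\|_\infty\lesssim N^{-\eta}\log^3N$ and $A'(0)=0$, so Bernstein's inequality gives
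\[
    |A'(v)|\le\|A'\|_\infty\min\{1,2\pi D|v|\}\lesssim N^{-\eta}(\log N)^3\,(N^2|v|)^{\eta/4}.
\]
This implies (b) for large $N$.
Finally, we replace $B$ by its convolution with a smooth even probability density of sufficiently small support.
Then (a) holds, and so does (c), since it involves only finitely many $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
The even trigonometric polynomials
\[
    \varphi_n(v)=\sum_{d\mid n}\mu(n/d)\big(\cos(2\pi dv)-1\big)
\]
are dual to the Riemann-sum errors.
Indeed, by \eqref{eq:En}, $E_q(\varphi_n)=\sum_{d:\,q\mid d\mid n}\mu(n/d)$ equals $1$ if $q=n$ and $0$ otherwise.
Further, $\|\varphi_n'\|_\infty\le2\pi nt_n$ with $t_n=\sum_{d\mid n}1/d\le1+\log n$, and
\begin{equation}\label{eq:tn}
    \sum_{n\le Y}\frac{t_n^2}n\le(1+\log Y)\sum_{d,d'\ge1}\frac1{dd'\operatorname{lcm}(d,d')}\lesssim1+\log Y,
\end{equation}
since $\operatorname{lcm}(d,d')\ge\sqrt{dd'}$.

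Let $K$ run through the powers of $2$ from $64$ onwards.
For $n>e^{64}$, let $\zeta_n$ be independent Bernoulli variables with means $p_n=(\log n)^8/n\le1$, and put
\[
    R_K=\sum_{e^K<n\le e^{2K}}\frac1{n^2}\Big(1-\frac{\zeta_n}{p_n}\Big)\varphi_n .
\]
We bound $R_K'$ by the method of Salem and Zygmund, see \cite[Chapter~6]{kahane}.
For fixed $v$, the summands of $R_K'(v)$ are independent and centred.
They are bounded by $2\pi t_n/(\log n)^8\lesssim K^{-7}$, and by \eqref{eq:tn} their variances add up to $\OO(K^{-7})$.
Bernstein's concentration inequality gives, for $x\ge1$ and an absolute constant $\kappa_0>0$,
\[
    \mathbb P\big[|R_K'(v)|>xK^{-3}\big]\le2e^{-\kappa_0xK}.
\]
As $R_K'$ has degree at most $e^{2K}$, its supremum norm is at most twice its maximal modulus on a grid of $\OO(e^{2K})$ points.
Taking $x$ large and applying the Borel--Cantelli lemma, we find that $\sup_KK^3\|R_K'\|_\infty<\infty$ almost surely.
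By the strong law for independent indicators, also $\sum_{n\le N}\zeta_n\sim\sum_{n\le N}p_n=\OO(\log^9N)$ almost surely.
Fix a realization with both properties.

Then $R=\sum_KR_K$ converges in $C^1$, is even and periodic, and vanishes at $0$.
Since $R_K'(0)=0$, Bernstein's inequality for trigonometric polynomials gives $|R_K'(v)|\lesssim K^{-3}\min\{1,e^{2K}v\}$.
Splitting the sum at $K=\ell(v)/4$, we obtain
\[
    |R'(v)|\lesssim\sqrt v+\ell(v)^{-3}\lesssim\ell(v)^{-3},
\]
so $R$ is admissible.
Finally, $n^2E_n(R)=1$ for every $n>e^{64}$ with $\zeta_n=0$.
\end{proof}

\end{document}
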